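# NONPARAMETRIC ESTIMATION BEYOND THE $n^{-1/2}$ RATE FOR THE GENERAL TRANSFORMATION MODELS

Claude

*Autonomous unpublished manuscript*

We ask whether $n^{-1/2}$ is the best rate for estimating an arbitrary continuous increasing $\Lambda$ in the model
$$\Lambda(Y)=Z+\varepsilon$$
when the error distribution $F$ is unknown. The index $Z$ is observed and has a Lipschitz density bounded away from 0 on an interval. We estimate $\Lambda$ uniformly on a fixed neighborhood of the point where it is normalized.

The answer depends on the Fisher information of $F$ over the range of errors that the design makes visible. If it is finite on a neighborhood of that range, $n^{-1/2}$ cannot be improved. If it is infinite on an inner part of the range, a rank estimator that does not use $F$ has error $o_P(n^{-1/2})$. The same estimator attains $(\log n/n)^{2/(2+\alpha)}$ when $F$ has a singularity of order $\alpha<2$ there, for example $(\log n/n)^{2/3}$ at an endpoint of a uniform distribution. These rates are optimal, even for known $F$, provided $F$ is no rougher elsewhere. For known $F$ whose Hellinger modulus $\omega$ satisfies a growth condition, the pointwise minimax rate solves $n\delta\,\omega(\delta)=1$.

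*Key words and phrases.* General transformation models, ranks, Fisher information, Hellinger modulus, adaptive estimation.

## 1. Introduction.

We study the general transformation model
$$\Lambda(Y)=Z+\varepsilon, \tag{1}$$
in which $\Lambda$ is strictly increasing and $\varepsilon$ has distribution $F$ and is independent of $Z$. As in Ye and Duan (1997), the index $Z=\mathbf X\boldsymbol\beta$ is treated as known. As in Horowitz (1996), the location is fixed by $\Lambda(0)=0$. Our results therefore concern differences of $\Lambda$, and not the additive constant that a median restriction on $F$ would define.

Horowitz (1996) and Ye and Duan (1997) showed that $\Lambda$ can be estimated at the rate $n^{-1/2}$ when $\Lambda$ and $F$ are smooth. Chen (2002) and Klein and Sherman (2002) gave other estimators with this rate. Likelihood methods for unknown $F$ are studied by Tong, Gao, Chen, Cai and Sun (2019). Since $n^{-1/2}$ is the parametric rate, it has been natural to regard it as final.

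Two details of Ye and Duan's paper suggest otherwise. Their shifted quantile estimator divides by the error density at the quantile being shifted. This leads them to suggest shifting the mode, although their assumptions exclude an infinite density. They also simulate uniform errors, remarking that these satisfy their assumptions only inside the support. One may ask whether the excluded features are the most informative ones. Can a function about which only continuity and monotonicity are known be estimated *faster* than $n^{-1/2}$, without knowing $F$?

We show that it can, essentially if and only if $F$ has infinite Fisher information, and we find the optimal rates. To our knowledge, this question has not been considered before.

The closest results concern other models. A location parameter can be estimated at the rate $n^{-1/\alpha}$ when $F$ has a singularity of order $\alpha$ [Ibragimov and Has'minskii (1981)]. Compton and Valiant (2025) study when Hellinger rates of this kind can be nearly attained with $F$ unknown. For regression with irregular errors, the rate over a Hölder class of order $s$ is $n^{-s/(\alpha s+1)}$ [Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014)]. With uniform errors, those results need two derivatives to reach $n^{-2/3}$, and give only $n^{-1/2}$ for a Lipschitz function.

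In model (1) no derivative is needed. The ranks measure short distances on the scale of $\Lambda$ very accurately, and this takes the place of smoothness.

Section 2 describes the estimator, and Section 3 gives the general upper and lower bounds. Section 4 works out the rates in examples. Section 5 gives algorithms for pointwise estimation. Complete proofs are in the Appendix.

## 2. The basic algorithm.

Let $Z$ have density $d\ge m>0$ on its support $[-1,1]$. Fix $0<a\le 1/10$. The loss is
$$\|\hat\Lambda-\Lambda\|=\sup\{|\hat\Lambda(y)-\Lambda(y)|:\ |\Lambda(y)|\le a\}.$$
If $\Lambda(Y)$ is near 0, then $\varepsilon$ is near $-Z$, so only errors in about $[-1,1]$ are visible. We use two inner versions and one outer version of this range:
$$E=(-1+5a,\,1-5a),\qquad E_1=[-1+3a,\,1-3a],\qquad V=[-1-a,\,1+a].$$

**(A1) Balance the design.** Put $\nu=mn/6$ and divide $[-1,1]$ into $K=\lceil n^{3/4}\rceil$ equal bins. For each bin draw three independent Poisson numbers with mean $2\nu/K$. Assign that many of its observations, in order of their labels, to three disjoint subsamples. If some bin has too few observations, set all estimates to 0.

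**(A2) Compute a pilot estimate.** Let $k$ be the trapezoid that equals 1 on $[-1+4a,1-4a]$ and vanishes outside $E_1$. From the first subsample, compute
$$\hat G(y,x)=\frac1\nu\sum_i k(Z_i-x)\,1(Y_i\le y),$$
$$\tilde\Lambda(y)=\inf\{x\in[-3a,3a]:\hat G(y,x)\le \hat G(0,0)\},$$
with $\inf\emptyset=3a$. This function is nondecreasing in $y$.

The pilot is a shifted quantile estimator with one wide sliding bin. For a uniform design, the mean of $\hat G(y,x)$ depends only on $\Lambda(y)-x$, so the width of the bin causes no bias. The additive structure used here is that of Doksum (1987) and Ye and Duan (1997). Making the design uniform is related to the weighting device of Lewbel (2000).

The next two steps estimate the error of the pilot. For the second or third subsample, define residuals $R_i=\tilde\Lambda(Y_i)-Z_i$ and their local distribution
$$\hat F_{x,w}(S)=\frac{\#\{i:|\tilde\Lambda(Y_i)-x|\le w,\ R_i\in S\}}{2w\nu}. \tag{2}$$
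On $E_1$, this is approximately $F$ shifted by the error of the pilot near $x$.

**(A3) Correct with a score.** Let $\Psi_n$ be the set of $C^2$ functions supported in $E$ with $|\psi''|\le n^{1/20}$. From the second subsample, compute
$$\hat J=\sup_{\psi\in\Psi_n}\int(2\psi'-\psi^2)\,d\hat F_{0,a}.$$
Choose $\hat\psi$ within 1 of the supremum, and put $\hat b=\int\hat\psi'\,d\hat F_{0,a}$.

If $\hat J<25/a^2$, let $\hat\Lambda_1=\tilde\Lambda$. Otherwise put $w=\hat J^{-1/2}$, and let $x$ be the point of $w\mathbb Z$ nearest to $\tilde\Lambda(y)$. From the third subsample, compute
$$\hat\Lambda_1(y)=\tilde\Lambda(y)-\hat b^{-1}\int\hat\psi\,d(\hat F_{x,w}-\hat F_{0,w}). \tag{3}$$
The criterion for $\hat\psi$ is that of Cox (1985), and (3) is a local version of the adaptive one-step estimator of Stone (1975).

**(A4) Correct with interval counts.** Use the third subsample. For $\tau>0$, let $\mathcal G(\tau)$ consist of the functions $g$ on $[-3a/2,3a/2]$ that satisfy $g(0)=0$, $|g(x)-g(x')|\le(\tau|x-x'|)^{1/2}$ and
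$$\inf_{|v|\le\sqrt{\tau w}}\hat F_{x,w}(I+g(x)+v)^{1/2}\le\sup_{|v|\le\sqrt{\tau w}}\hat F_{x',w}(I+g(x')+v)^{1/2}+(\tau/w)^{1/2}. \tag{4}$$
Here (4) must hold for all $x,x'$ in the domain, all $w\in[\tau,a/5]$ and all intervals $I\subset[-1+4a,1-4a]$.

The sets $\mathcal G(\tau)$ increase with $\tau$. Let $\hat\tau$ be the smallest of the numbers $2^j/n$, $j\ge0$, for which the set is nonempty. Choose any $\hat g\in\mathcal G(\hat\tau)$, extend it by constants, and put
$$\hat\Lambda_2(y)=\tilde\Lambda(y)-\hat g(\tilde\Lambda(y)).$$
Comparisons of interval counts are used for the location problem by Compton and Valiant (2025). The shifts $v$ in (4) allow for the fact that each window blurs $F$ in a different, unknown way.

**(A5) Combine.** Let $\hat\Lambda=\hat\Lambda_2$ if $\mathcal G((\log n)^2/n)$ is nonempty and has diameter at most $n^{-1/2}/\log n$ in the supremum norm. Otherwise let $\hat\Lambda=\hat\Lambda_1$.

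These estimators use the responses only through their order relative to each other, to 0 and to $y$. Their error distributions are therefore free of $\Lambda$.

REMARK. Suppose $Z$ has a positive Lipschitz density on the whole line, such as the normal density. Discard the observations with $|Z|>R$, rescale, and take $a=1/10$. The upper bounds below then apply to $|\Lambda|\le R/10$ and to errors in $(-R/2,R/2)$. Thus any given finite interval can be covered.

## 3. Theoretical results.

We make the following assumptions.

ASSUMPTION 1. The density $d$ vanishes outside $[-1,1]$. On $[-1,1]$ it is Lipschitz and at least $m$, where $m>0$ is known.

ASSUMPTION 2. The data are $n$ iid observations from (1), and $\Lambda$ is an increasing homeomorphism of $\mathbb R$ with $\Lambda(0)=0$.

ASSUMPTION 3. $F(E)>0$.

Assumption 3 only requires that some errors be visible. The distribution $F$ may be discrete or singular, and it need not have moments.

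For an open interval $U$, define the Fisher information as in Huber (1981):
$$\mathcal I_U(F)=\sup_{\psi\in C_c^2(U)}\int(2\psi'-\psi^2)\,dF .$$
For a smooth density $f$, this equals $\int_U f'^2/f$. Its truncated version is
$$J_n=2+\sup_{\psi\in\Psi_n}\int(2\psi'-\psi^2)\,dF,$$
which increases to $2+\mathcal I_E(F)$.

THEOREM 1. *Under Assumptions 1–3, $\|\tilde\Lambda-\Lambda\|=O_P(n^{-1/2})$ and*
$$\|\hat\Lambda_1-\Lambda\|=O_P\big(n^{-1/2}J_n^{-1/4}(\log J_n)^{1/2}\big).$$

The information enters with the power $-1/4$, where a location parameter would have $-1/2$. Theorem 1 is designed for information that diverges slowly. For stronger singularities, define
$$\kappa(\delta,\eta)=\sup_{I\subset E}\ \max_{\pm}\Big\{\inf_{|v|\le\eta}F(I+v)^{1/2}-\sup_{|v|\le\eta}F(I\pm\delta+v)^{1/2}\Big\},$$
where $I$ ranges over intervals. This measures how well one interval detects a shift by $\delta$ in the presence of a blur of size $\eta$.

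THEOREM 2. *Under Assumptions 1–3, there is a constant $C$ such that, for large $n$ and with probability at least $1-Cn^{-1/4}$,*
$$\|\hat\Lambda_2-\Lambda\|\le4\delta$$
*for every pair $0<\eta\le\delta\le a$ satisfying $n\eta\,\kappa(\delta,\eta)\ge C\log n$.*

We now turn to lower bounds. Let $F_s$ be the law of $\varepsilon+s$, and put
$$h_S^2(s)=\int_S\big(\sqrt{dF_s}-\sqrt{dF}\big)^2,\qquad \omega(\delta)=\delta+\sup_{|s|\le\delta}h_V(s).$$

THEOREM 3. *Under Assumptions 1 and 2, there are positive constants $c,C,\delta_0$, depending only on $a$ and $d$, with the following property. Let $F$ be arbitrary, $0<\delta\le\delta_0$ and $\omega(\delta)\le\Omega\le2$. Then every estimator $\Lambda^*$, even one that uses $F$ and $d$, satisfies*
$$\sup_\Lambda P\big(|\Lambda^*(a/2)-\Lambda(a/2)|\ge\delta/2\big)\ge\tfrac14e^{-Cn\delta\Omega}, \tag{5}$$
$$\sup_\Lambda P\big(\|\Lambda^*-\Lambda\|\ge\delta/2\big)\ge1-\exp\Big\{-c\,\frac\Omega\delta\,e^{-Cn\delta\Omega}\Big\}-e^{-cn}. \tag{6}$$
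*The suprema may be restricted to smooth $\Lambda$ with $\Lambda(a/2)\in(0,a)$, $1/2\le\Lambda'\le3/2$ and $|\Lambda''|\le C\Omega^2/\delta$.*

Together, these results answer the question of the Introduction.

COROLLARY 1. *Under Assumptions 1–3, the estimator of* (A5) *satisfies $\|\hat\Lambda-\Lambda\|=O_P(n^{-1/2})$. Moreover:*

(a) *If $\mathcal I_E(F)=\infty$, then $\|\hat\Lambda-\Lambda\|=o_P(n^{-1/2})$.*

(b) *If $\mathcal I_U(F)<\infty$ for an open interval $U\supset V$, then for some $c>0$ and all large $n$, every estimator satisfies $\sup_\Lambda P(\|\Lambda^*-\Lambda\|\ge cn^{-1/2})\ge c$.*

As $a$ decreases, both $E$ and $V$ approach $[-1,1]$. The only distributions left undecided are those whose information is locally finite in $(-1,1)$ but infinite in every neighborhood of one of its endpoints.

SKETCH OF THE PROOFS. The rates come from the following balance.

1. The error of the pilot behaves like $n^{-1/2}$ times a Brownian path. Across a window of width $w$, it changes by only $(w/n)^{1/2}$, whatever $\Lambda$ is.
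2. Within the window, this error is therefore nearly a location parameter for about $nw$ residuals. It can be found to within $\delta$ when $nw\,\omega^2(\delta)\approx1$.
3. Taking $w=n\delta^2$ gives $n\delta\,\omega(\delta)\approx1$.
4. Conversely, a bump in $\Lambda$ of height $\delta$ and width $w$ costs $\delta^2/w+w\,\omega^2(\delta)$ in squared Hellinger distance. The minimum over $w$ is of order $\delta\,\omega(\delta)$.

## 4. Examples.

We say that $F$ has a *singularity of order $0$* at $e_0$ if it has an atom there. For positive orders, suppose that near $e_0$ it has a density with
$$f(e_0+x)=f_0+c_\pm|x|^q+o(|x|^q)\qquad\text{as }x\to0\pm,$$
where the function $x\mapsto c_\pm|x|^q$ is not constant. There are two cases:

1. If $f_0=0$ and $-1<q<1$, the order is $\alpha=1+q$. This covers poles, jumps and zeros.
2. If $f_0>0$ and $0<q<1/2$, the order is $\alpha=1+2q$. This covers cusps.

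We say that $F$ has a *simple zero* at $e_0$ if, on one side of $e_0$, it has a density that is $C^1$ up to $e_0$ and vanishes there with nonzero slope.

COROLLARY 2. *Under Assumptions 1–3, $\|\hat\Lambda-\Lambda\|=O_P(r_n)$ in each of the following cases:*

(a) *$F$ has a singularity of order $\alpha\in[0,2)$ in $E$, and $r_n=(\log n/n)^{2/(2+\alpha)}$.*

(b) *$F$ has a simple zero in $E$, and $r_n=n^{-1/2}(\log n)^{-1/4}(\log\log n)^{1/2}$.*

*Suppose also that $\omega^2(\delta)=O(\delta^\alpha)$ in case* (a), *or $\omega^2(\delta)=O(\delta^2\log(1/\delta))$ in case* (b). *Then, for some $c>0$, every sequence of estimators satisfies $\sup_\Lambda P(\|\Lambda^*-\Lambda\|\ge cr_n)\to1$, even if $F$ is known.*

The conditions on $\omega$ say that $F$ is no rougher elsewhere. The first is automatic for $\alpha=0$. For other orders, suppose that $\sqrt f$ is $C^1$ off a finite set, and that at a small distance $r$ from each point of this set,
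$$|\sqrt f-\text{const}|\le Cr^{(\alpha-1)/2},\qquad |(\sqrt f)'|\le Cr^{(\alpha-3)/2}.$$
Splitting the Hellinger integral at $r=2\delta$ gives
$$\omega^2(\delta)\le C\int_0^{3\delta}r^{\alpha-1}\,dr+C\delta^2\int_\delta^1r^{\alpha-3}\,dr .$$
This is the first condition if $\alpha<2$, and the second if $\alpha=2$. Table 1 follows.

TABLE 1. *Optimal uniform rates, all attained by $\hat\Lambda$. The singular point or zero is assumed to lie in $E$.*

| Error distribution | Rate |
|---|---|
| Normal, logistic, Cauchy | $n^{-1/2}$ |
| Triangular | $n^{-1/2}(\log n)^{-1/4}(\log\log n)^{1/2}$ |
| Density proportional to $\exp(-\lvert e\rvert^q)$, $0<q<1/2$ | $(\log n/n)^{2/(3+2q)}$ |
| Uniform, exponential | $(\log n/n)^{2/3}$ |
| Gamma or Weibull with shape $\alpha<2$ | $(\log n/n)^{2/(2+\alpha)}$ |
| Any distribution with an atom | $\log n/n$ |

For $\alpha\ge1$, the alternatives in Theorem 3 have bounded second derivatives. In that case, assuming a bounded second derivative for $\Lambda$, as Ye and Duan do, would not improve the rate.

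## 5. Alternative algorithms.

When $F$ is known, the pointwise rate can be found without assuming any particular form of singularity.

ASSUMPTION 4. There are positive constants $c_1,C_1,\gamma$ such that, for all sufficiently small $\delta>0$ and all $0<\theta\le1$,
$$h_E(\pm\delta)\ge c_1\omega(\delta),\qquad \omega(\theta\delta)\le C_1\theta^\gamma\omega(\delta).$$

This holds whenever $h_E(\pm\delta)$ and $\omega(\delta)$ are both of exact order $\delta^{\alpha/2}$ with $\alpha>0$, whether or not the singularities are isolated. In particular it holds in Corollary 2(a) when $\alpha>0$ and $\omega^2(\delta)=O(\delta^\alpha)$.

We use a local version of the robust testing method of Le Cam (1973) and Birgé (1983), with the test function used by Suresh (2021). Fix small constants $\theta$ and $\Delta_0$, depending on $F$ and $a$. Put $x=\tilde\Lambda(y)$ and $\hat s=0$. For $\Delta=\Delta_0,\Delta_0/2,\ldots$, as long as $\Delta\ge1/n$, do the following with the third subsample.

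**(B1)** Put $w=a\Delta/(2\omega(\Delta))$. Say that $s$ *beats* $s'$ if
$$\int_{E_1}\frac{dF_{s'}-dF_s}{dF_{s'}+dF_s}\ d\Big(\hat F_{x,w}-\frac{F_s+F_{s'}}2\Big)<0.$$

**(B2)** The candidates are the points of $\theta\Delta\mathbb Z$ within $5\Delta$ of $\hat s$. If some candidate beats all candidates at distance at least $\Delta$ from it, replace $\hat s$ by such a candidate.

At the end, put $\hat\Lambda_3(y)=\tilde\Lambda(y)-\hat s$.

THEOREM 4. *Under Assumptions 1–4, there are positive constants $c,C$ such that, for $|\Lambda(y)|\le a$ and $0<\delta\le\Delta_0$,*
$$P\big(|\hat\Lambda_3(y)-\Lambda(y)|>14\delta\big)\le Ce^{-cn\delta\omega(\delta)}+Cn^{-1/4}.$$
*Together with* (5), *this shows that the pointwise minimax rate, in probability, is*
$$\delta_n=\inf\{\delta:n\delta\,\omega(\delta)\ge1\}.$$

At an endpoint of the support there is a simpler estimator, which needs only the order $\alpha\in(0,2)$. Suppose that the lower endpoint $e_0$ lies in $E$, and that $F([e_0,e_0+x])\ge cx^\alpha$ for small $x$. Take $w=n^{-(2-\alpha)/(2+\alpha)}$, and let $\rho(x)$ be the smallest residual in $E_1$ counted by $\hat F_{x,w}$.

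By Lemmas 2 and 3 below, $\rho(\tilde\Lambda(y))$ differs from $e_0+\tilde\Lambda(y)-\Lambda(y)$ by $O_P((w/n)^{1/2}+(nw)^{-1/\alpha})$. Hence
$$\tilde\Lambda(y)-\rho(\tilde\Lambda(y))+\rho(0)=\Lambda(y)+O_P(n^{-2/(2+\alpha)}).$$
For uniform errors, subtracting a running minimum of the residuals thus improves $n^{-1/2}$ to $n^{-2/3}$.

Several matters are not settled here. We do not know the optimal rate for an unknown density that is rough everywhere, and we have not treated unknown $\boldsymbol\beta$. Step (A4) is a theoretical construction, and we have not studied its computation.

## APPENDIX

By Lemma 1, at a cost of $O(n^{-1/4})$ in probability, we may prove the upper bounds assuming that the three subsamples are independent Poisson processes with mean measure $\nu\,dz\,dF(e)$ on $[-1,1]\times\mathbb R$. Write
$$T=\Lambda(Y),\qquad \phi=\tilde\Lambda\circ\Lambda^{-1},\qquad u(t)=\phi(t)-t,\qquad \|u\|=\sup_{|t|\le2a}|u(t)|.$$
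Then $R_i=\varepsilon_i+u(T_i)$. The constants $c,C$ may change from line to line and never depend on $\Lambda$. The bounds for (A4) hold on the stated events for every choice of $\hat g$.

We use Bernstein's inequality in the following form. If $N$ is a Poisson process with mean measure $\mu$ and $|\psi|\le M$, then
$$P\Big(\Big|\int\psi\,d(N-\mu)\Big|\ge r\Big)\le2\exp\Big\{-\frac{r^2}{2\int\psi^2d\mu+2Mr/3}\Big\}.$$

**PROOF OF THEOREM 1.** Lemma 2 gives $\|u\|=O_P(n^{-1/2})$, which is the first assertion.

*The estimated score.* Every $\psi\in\Psi_n$ satisfies $|\psi|,|\psi'|\le n^{1/20}$. Thus $\psi'$ and $\psi^2$ are supported in $E$ and have Lipschitz constant at most $2n^{1/10}$.

Apply Lemma 3 with $x=s=0$ and $w=a$. On $E_1$, the conditional mean of $\hat F_{0,a}$ is $1+O_P(n^{-1/2})$ times a mixture of shifts of $F$ by at most $\|u\|$. By Lemma 4(a), the deviation of $\hat F_{0,a}$ from its mean is $O_P(n^{-1/2})$ uniformly over intervals. Integration by parts now gives
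$$\sup_{\psi\in\Psi_n}\Big\{\Big|\int\psi'\,d(\hat F_{0,a}-F)\Big|+\Big|\int\psi^2\,d(\hat F_{0,a}-F)\Big|\Big\}=O_P(n^{-2/5}). \tag{7}$$
In particular $\hat J=J_n-2+o_P(1)$. If $\hat J<25/a^2$, then $J_n$ is bounded and the pilot has the required rate. We work from now on with the other case.

Put
$$b_0=\int\hat\psi\,dF,\qquad b=\int\hat\psi'\,dF,\qquad \sigma^2=\int\hat\psi^2\,dF.$$
By (7), $2b-\sigma^2\ge\hat J-2$ with probability tending to 1. Then
$$b\ge\frac1{3w^2},\qquad \sigma^2\le2b,\qquad \frac{|b_0|}b\le\frac\sigma b\le\sqrt6\,w. \tag{8}$$
Also $\hat b/b=1+O_P(n^{-2/5})$.

Put $w_n=J_n^{-1/2}\ge cn^{-1/40}$ and $\epsilon_n=(w_n\log J_n/n)^{1/2}$, which is the rate to be proved. With probability tending to 1, we have $w_n/2\le w\le2w_n$. Apply Lemma 2 to $O(1/w_n)$ overlapping intervals of length at most $12w_n$, with $L$ equal to $\log J_n$ plus a large constant. This gives
$$\eta:=\sup\{|u(t)-u(t')|:\ |t|,|t'|\le2a,\ |t-t'|\le6w_n\}=O_P(\epsilon_n).$$

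*The correction.* Condition on the first two subsamples. For $x\in w\mathbb Z$ with $|x|\le a+w$, let $S(x)=\int\hat\psi\,d\hat F_{x,w}$. Since $\|u\|$ and $\eta$ are $o_P(w)$, Lemma 3 applies with $s=u(x)$. Taylor's formula gives
$$\mathbb ES(x)=\varrho\,\{b_0+b\,u(x)+O(b\eta+n^{1/20}\|u\|^2)\},\qquad|\varrho-1|\le\eta/w.$$
By (8), therefore, $\mathbb ES(x)/b=b_0/b+u(x)+O_P(\epsilon_n)$, uniformly in $x$. Moreover,
$$\operatorname{Var}\frac{S(x)}b\le\frac{\sigma^2+2n^{1/10}\|u\|}{w\nu b^2}\le\frac{Cw}n,$$
and each observation contributes at most $n^{1/20}/(w\nu)$ to $S(x)/b$ in absolute value.

Bernstein's inequality and a union bound over the $O(1/w)$ centers give $\max_x|S(x)-\mathbb ES(x)|/b=O_P(\epsilon_n)$. Since $u(0)=0$,
$$\frac{S(x)-S(0)}{\hat b}=u(x)+O_P(\epsilon_n)$$
uniformly in $x$. Finally, if $|t|\le a$ and $x$ is the center nearest to $\phi(t)$, then $|t-x|\le w$ and so $|u(t)-u(x)|\le\eta$. □

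**PROOF OF THEOREM 2.** Let $\lambda=C_0\log n/n$, with $C_0$ large. Apply Lemma 2, with $L=3\log n$, to the $O(n^2)$ intervals whose endpoints lie on a grid of mesh at most $1/n$. With probability $1-O(1/n)$, we have $u(0)=0$ and
$$|u(t)-u(t')|\le(\lambda|t-t'|)^{1/2}+\lambda,\qquad |t|,|t'|\le2a. \tag{9}$$
Apply Lemma 4(b) to the points $(\tilde\Lambda(Y_i),R_i)$, conditionally on the first subsample. With probability $1-O(1/n)$, simultaneously for all $x$, $w$ and intervals $I$,
$$|\hat F_{x,w}(I)^{1/2}-(\mathbb E\hat F_{x,w}(I))^{1/2}|\le(\lambda/w)^{1/2}. \tag{10}$$
We work on these events. Let $n$ be large and $900\lambda\le\tau\le n^{-1/2}$.

*Step 1: the ideal correction.* Write $U=|u(t)-u(t')|$ and $X=|\phi(t)-\phi(t')|$. Since $|t-t'|\le X+U$ and $\sqrt{\lambda U}\le(U+\lambda)/2$, inequality (9) gives $U\le2\sqrt{\lambda X}+3\lambda$. Define
$$g_1(x)=\inf_{|t|\le2a}\{u(t)+2(\lambda|x-\phi(t)|)^{1/2}\},\qquad g_0=g_1-g_1(0).$$
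Then $u(t)-3\lambda\le g_1(\phi(t))\le u(t)$. As $\phi(0)=u(0)=0$, it follows that
$$|g_0(x)-g_0(x')|\le2(\lambda|x-x'|)^{1/2},\qquad |g_0(\phi(t))-u(t)|\le3\lambda\quad(|t|\le2a). \tag{11}$$

*Step 2: each window sees a blurred copy of $F$.* Let $|x|\le3a/2$ and $\tau\le w\le a/5$. If $|t-(x-g_0(x))|\le2w$, then $|t|\le2a$. By (11), the quantity $W=|u(t)-g_0(x)|$ satisfies
$$W\le3\lambda+2\{\lambda(2w+W)\}^{1/2}\le5\lambda+2(2\lambda w)^{1/2}+W/2.$$
Since $w\ge900\lambda$, this gives $W\le6\sqrt{\lambda w}<w$.

By Lemma 3 and (10), there is a probability measure $\mu_x$ on $\{|v|\le6\sqrt{\lambda w}\}$ such that
$$\Big|\hat F_{x,w}(I+g_0(x))^{1/2}-\Big(\int F(I-v)\,\mu_x(dv)\Big)^{1/2}\Big|\le7(\lambda/w)^{1/2} \tag{12}$$
whenever $I+g_0(x)\subset E_1$. All intervals used below satisfy this condition for large $n$.

*Step 3: $g_0\in\mathcal G(\tau)$.* The two blurs commute. Put
$$\Pi=\iint F(I-v-v')\,\mu_x(dv)\,\mu_{x'}(dv').$$
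Apply (12) at $x$ to the intervals $I-v'$, with $v'$ in the support of $\mu_{x'}$. An infimum is at most an average, so the left side of (4) is at most $\Pi^{1/2}+7(\lambda/w)^{1/2}$.

Exchanging the roles of $x$ and $x'$ shows that the supremum in (4) is at least $\Pi^{1/2}-7(\lambda/w)^{1/2}$. Since $14\sqrt\lambda\le\sqrt\tau$, inequality (4) holds. The remaining conditions follow from (11).

*Step 4: every member of $\mathcal G(\tau)$ is close to $g_0$.* We show that, for $0<\eta\le\delta\le a$,
$$\eta\,\kappa(\delta,\eta)>4\tau\quad\Longrightarrow\quad\sup|g-g_0|\le3\delta\ \text{ for all }g\in\mathcal G(\tau). \tag{13}$$
Put $w=\eta^2/(4\tau)$. Since $\kappa\le1$, we have $\eta>4\tau$ and $w>\tau$. If $w>a/5$, the Hölder conditions alone give $|g-g_0|\le(6a\tau)^{1/2}\le3\delta$.

Suppose that $w\le a/5$. Choose $I\subset E$ and a sign for which the expression in braces in the definition of $\kappa$ exceeds $4\tau/\eta$. The function $\Gamma=g-g_0$ is continuous and vanishes at 0. If $\sup|\Gamma|\ge\delta$, it equals $\delta$ or $-\delta$ at some point $x_1$. Order the points $0,x_1$ as $x,x'$ so that $\Gamma(x')-\Gamma(x)=\pm\delta$ with the chosen sign.

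Apply (4) to the interval $I-\Gamma(x)$. The intervals counted are then
$$I+g_0(x)+v\qquad\text{and}\qquad I\pm\delta+g_0(x')+v .$$
Since $\sqrt{\tau w}+6\sqrt{\lambda w}\le\eta$, inequality (12) bounds the expression in braces by
$$(\tau/w)^{1/2}+14(\lambda/w)^{1/2}\le2(\tau/w)^{1/2}=4\tau/\eta.$$
This contradiction proves (13).

By Step 3, $\hat\tau\le1800\lambda$, so $\hat g\in\mathcal G(1800\lambda)$. If $C>7200C_0$, then (13) and (11) give $\|\hat\Lambda_2-\Lambda\|\le3\delta+3\lambda\le4\delta$. □

**PROOF OF THEOREM 3.** Take $\delta_0\le a/32$, and put
$$w=4\delta+\frac{a\delta}{8\Omega}\le\frac a4.$$
Let $\zeta$ be smooth and supported in $(-1,1)$, with $0\le\zeta\le\zeta(0)=1$ and $|\zeta'|\le2$. Choose $N=\lfloor a/(2w)\rfloor\ge c\Omega/\delta$ disjoint intervals $(y_j-w,y_j+w)$ in $(0,a)$. For $\vartheta\in\{0,1\}^N$, let
$$\Lambda_\vartheta(y)=y+s(y),\qquad s(y)=\delta\sum_j\vartheta_j\,\zeta\Big(\frac{y-y_j}w\Big).$$
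These functions map $[0,a]$ onto itself and satisfy the stated derivative bounds.

In the coordinates $(y,r)$, where $r=y-z$, one observation has law
$$\{1+s'(y)\}\,d(y-r)\,F_{-s(y)}(dr)\,dy.$$
For $|y|\le a$, the factor $d(y-r)$ vanishes unless $r\in V$. Changing one coordinate $\vartheta_j$ changes this law only on the strip $|y-y_j|<w$. The squared Hellinger distance $H^2$ between the two laws satisfies
$$H^2\le2\sup d\int_{|y-y_j|<w}\{s'(y)^2+h_V^2(-s(y))\}\,dy\le C\Big(\frac{\delta^2}w+w\Omega^2\Big)\le C\delta\Omega. \tag{14}$$

The average error probability of a test between two laws is at least one quarter of their squared Hellinger affinity. Use a single bump centered at $a/2$, and take $\delta_0$ so small that $H^2\le1$. Then $\frac14(1-H^2/2)^{2n}\ge\frac14e^{-2nH^2}$, which proves (5).

For (6), give $\vartheta$ the uniform prior and let the sample size be Poisson with mean $2n$. The strips are then independent experiments, the $j$th depending only on $\vartheta_j$. The data outside the strips do not depend on $\vartheta$.

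The squared affinity in one strip is $e^{-2nH^2}$. The posterior factorizes, so any procedure recovers all of $\vartheta$ with probability at most
$$\big(1-\tfrac14e^{-Cn\delta\Omega}\big)^N.$$
An estimate with $\|\Lambda^*-\Lambda_\vartheta\|<\delta/2$ recovers $\vartheta$. The Poisson sample contains $n$ observations except with probability $e^{-cn}$, and (6) follows. □

**PROOF OF COROLLARY 1.** Put $\tau_n=(\log n)^2/n$. By the proof of Theorem 2, both $g_0$ and $\hat g$ belong to $\mathcal G(\tau_n)$ with probability tending to 1. If (A5) selects $\hat\Lambda_2$, its error is then at most $n^{-1/2}/\log n+3\lambda$. Hence, by Theorem 1,
$$\|\hat\Lambda-\Lambda\|=O_P\big(n^{-1/2}J_n^{-1/4}(\log J_n)^{1/2}+n^{-1/2}/\log n\big). \tag{15}$$
This proves the first assertion and (a).

For (b), we follow Huber (1981). Optimizing over multiples of $\psi$ gives $(\int\psi'\,dF)^2\le\mathcal I_U(F)\int\psi^2dF$. By the Riesz theorem, there is an $\ell$ with $\int_U\ell^2dF\le\mathcal I_U(F)$ and
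$$\int\psi'\,dF=-\int\psi\ell\,dF\qquad\text{for all }\psi\in C_c^2(U).$$
The distributional derivative of the measure $F$ on $U$ is thus the finite measure $\ell\,dF$. It follows that $F$ has a density $f$ there, and then that $f$ is absolutely continuous with $f'=\ell f$.

For $\epsilon>0$, the derivative of $(f+\epsilon)^{1/2}$ is bounded by $|\ell|\sqrt f/2$. Letting $\epsilon\to0$ gives $h_V(s)\le|s|\,\mathcal I_U(F)^{1/2}/2$ for small $s$. Now apply (5) with $\delta=n^{-1/2}$ and $\Omega=C\delta$. □

**PROOF OF COROLLARY 2.** For (a), we first show that, for some $\theta\in(0,1]$ and all small $\delta$,
$$\kappa(\delta,\theta\delta)\ge c\,\delta^{\alpha/2}. \tag{16}$$

For an atom, take $I=e_0+[-\delta/4,\delta/4]$ and $\theta=1/4$. Each $I+v$ contains the atom. Each $I+\delta+v$ lies in $e_0+[\delta/2,3\delta/2]$, whose mass tends to 0.

In the other cases, let $\pi(x)=c_\pm|x|^q$. This function is not periodic, so for some bounded interval $I_0$ and one choice of sign, $\int_{I_0}\pi>\int_{I_0\pm1}\pi$. By continuity, a positive gap remains when the two intervals are moved independently by at most some $\theta>0$. Uniformly over intervals $S$ in a bounded set,
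$$F(e_0+\delta S)=f_0\delta|S|+\delta^{1+q}\Big\{\int_S\pi+o(1)\Big\}.$$
For $I=e_0+\delta I_0$, the masses compared in $\kappa$ therefore differ by at least $c\delta^{1+q}$. They are $O(\delta^{1+q})$ if $f_0=0$, and $O(\delta)$ if $f_0>0$. Taking square roots proves (16). Since Hellinger distance dominates the difference of the square roots of the masses of any set, the same intervals give $h_E(\pm\delta)\ge c\delta^{\alpha/2}$, as used in Section 5.

Theorem 2 and (16) give the rate $r_n$ for $\hat\Lambda_2$. By (13), the diameter of $\mathcal G(\tau_n)$ is $O_P(\tau_n^{2/(2+\alpha)})$, which is $o_P(n^{-1/2}/\log n)$. Thus (A5) selects $\hat\Lambda_2$ with probability tending to 1.

For (b), suppose by symmetry that $f(e_0+x)$ is of exact order $x$ on $0<x\le\epsilon$, where $e_0+\epsilon\in E$. Put $x_n=n^{-1/80}$. Let $\psi(e_0+x)=-1/x$ on $[2x_n,\epsilon/2]$, and cut it off smoothly on $[x_n,2x_n]$ and $[\epsilon/2,\epsilon]$. Then $|\psi''|\le Cx_n^{-3}$, so $\psi\in\Psi_n$ for large $n$.

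On the middle interval, $2\psi'-\psi^2=x^{-2}$. The two cutoffs contribute $O(1)$ to $\int(2\psi'-\psi^2)\,dF$. Hence $J_n\ge c\log n$, and (15) gives the rate.

For the lower bounds, use (6) with $\delta=c'r_n$, where $c'$ is small.

- In (a), take $\Omega=C\delta^{\alpha/2}$, or $\Omega=2$ if $\alpha=0$. Then $\Omega/\delta$ is at least a fixed positive power of $n$, while $n\delta\Omega$ is at most an arbitrarily small multiple of $\log n$.
- In (b), take $\Omega=C\delta(\log(1/\delta))^{1/2}$. Then $\Omega/\delta$ is of order $(\log n)^{1/2}$, while $n\delta\Omega$ is at most an arbitrarily small multiple of $\log\log n$.

In both cases the right side of (6) tends to 1. □

**PROOF OF THEOREM 4.** Let $t=\Lambda(y)$. Take $\Delta_0\le a/10$ so small that Assumption 4 applies up to $10\Delta_0$. Except with probability $Ce^{-cn}$, we have $|u(t)|\le\Delta_0$.

Consider the stage with scale $\Delta$, and note that $w\le a/2$. Apply Lemma 2 with $L$ a small multiple of $n\Delta\omega(\Delta)$. Except with probability $Ce^{-cn\Delta\omega(\Delta)}$, the oscillation of $u$ on $[t-2w,t+2w]$ is at most $\theta\Delta$. Condition on such a first subsample.

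Let $s^*$ be the grid point nearest to $u(t)$, and let $s'$ be a grid point with $\Delta\le|s'-s^*|\le10\Delta$. Write $p$, $p'$ and $r$ for the densities on $E_1$ of $F_{s^*}$, $F_{s'}$ and $\mathbb E\hat F_{x,w}$, with respect to a common measure. Let $H$ be the $L^2$ distance between square roots.

Since $E\subset E_1-s^*\subset V$, Assumption 4 gives $H(p,p')\ge c_1\omega(\Delta)$. By Lemma 3 and the convexity of $H^2$,
$$H(r,p)\le\frac{\theta\Delta}w+\omega(2\theta\Delta)\le\Big\{\frac{2\theta}a+C_1(2\theta)^\gamma\Big\}\omega(\Delta)\le\frac{c_1}{10}\,\omega(\Delta),$$
provided $\theta$ is small enough.

Put $\psi=(p'-p)/(p'+p)$ and $\chi^2=\int\psi^2(p+p')$. Then $|\psi|\le1$ and $\chi\ge H(p,p')\ge10H(r,p)$. Therefore $\|\psi\sqrt r\|_2\le1.1\chi$, and
$$\Big|\int\psi(r-p)\Big|\le H(r,p)\,\big(\|\psi\sqrt r\|_2+\|\psi\sqrt p\|_2\big)\le0.21\chi^2.$$
The statistic in (B1) thus has mean at most $-0.29\chi^2$ and variance at most $1.21\chi^2/(2w\nu)$. By Bernstein's inequality, $s^*$ fails to beat $s'$ with probability at most
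$$2e^{-cw\nu\chi^2}\le2e^{-c'n\Delta\omega(\Delta)}.$$

There are boundedly many $s'$. Call the stage successful if $s^*$ beats them all. Suppose that a successful stage starts with $|\hat s-u(t)|\le4\Delta$. Then $s^*$ is a candidate, and it beats every candidate at distance at least $\Delta$. The selected point must lie within $\Delta$ of $s^*$. The stage therefore ends with $|\hat s-u(t)|\le2\Delta$, which is the starting condition for the next stage.

We may assume $n\delta\omega(\delta)\ge2$, since otherwise the bound is trivial. Then $\delta\ge1/n$, and there is a stage with $\Delta\in[\delta,2\delta)$. The failure probabilities up to this stage sum to at most $Ce^{-cn\delta\omega(\delta)}$, because $\Delta\omega(\Delta)$ at least doubles when $\Delta$ doubles. All later stages together move $\hat s$ by at most $5\Delta$. The final error is at most $7\Delta\le14\delta$.

For the last assertion, use this bound at large multiples of $\delta_n$, and use (5) at $\delta_n/2$. □

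LEMMA 1. *The joint law of the subsamples in* (A1) *is within $O(n^{-1/4})$, in total variation, of the law of three independent Poisson processes with mean measure $\nu\,dz\,dF(e)$ on $[-1,1]\times\mathbb R$.*

PROOF. Each bin contains on average at least $2mn/K$ observations, and on average $mn/K$ are requested. By Chernoff's bound, a shortage occurs with probability at most $CKe^{-cn/K}$.

Condition on the bin memberships and the Poisson numbers. The selected $Z_i$ are independent, and each has the normalized restriction of $d$ to its bin as density. By Assumption 1, this is at squared Hellinger distance $O(K^{-2})$ from the uniform density on the bin. Replacing at most $n$ such variables by uniform ones costs $O(n^{1/2}/K)$ in total variation. The result is the stated Poisson model. □

LEMMA 2. *Let $B\subset[-2a,2a]$ be an interval and let $1\le L\le cn$. With probability at least $1-Ce^{-L}$,*
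$$u(0)=0,\qquad\|u\|\le C\Big(\frac Ln\Big)^{1/2},\qquad\sup_{t,t'\in B}|u(t)-u(t')|\le C\Big\{\Big(\frac{|B|L}n\Big)^{1/2}+\frac Ln\Big\}.$$

PROOF. Let $N$ count the points $(Z_i,T_i)$ of the first subsample. Let $D(B)$ be the supremum of $|N(Q)-\mathbb EN(Q)|/\nu$ over rectangles $Q\subset[-1,1]\times B$, and put $D=D(\mathbb R)$. The expected number of points with $T_i\in B$ is at most $\nu|B|$. By Lemma 4(a), with the stated probability,
$$D(B)\le C\{(|B|L/n)^{1/2}+L/n\},\qquad D\le C(L/n)^{1/2}\le pa/4,$$
where $p=F(E)$.

For $t=\Lambda(y)$ and $|x|\le3a$, write
$$\hat G(y,x)=A(t-x)+\xi(t,x),\qquad A(s)=\int k(v)F(s-v)\,dv,$$
so that $\xi$ has mean zero. The function $A$ is nondecreasing, and $A'(s)=\int k(s-e)\,dF(e)\ge p$ for $|s|\le a$.

The kernel $k$ is an average of indicators of intervals, and $ak'$ is a difference of two such indicators. Consequently:

- $|\xi|\le D$;
- $\xi(t,\cdot)$ has Lipschitz constant at most $2D/a\le p/2$;
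- $|\xi(t,x)-\xi(t',x)|\le D(B)$ for $t,t'\in B$.

Let $|t|\le2a$. Then $\hat G(y,x)>\hat G(0,0)$ for $x<t-2D/p$, and $\hat G(y,x)\le\hat G(0,0)$ at $x=t+2D/p$. Hence $|u(t)|\le2D/p\le a/2$. By continuity in $x$,
$$A(-u(t))+\xi(t,\phi(t))=A(0)+\xi(0,0).$$
At $t=0$, this gives $p|u(0)|\le(p/2)|u(0)|$, so $u(0)=0$. Subtracting the equations for $t,t'\in B$ gives
$$p|u(t)-u(t')|\le D(B)+\frac{2D}a\{|B|+|u(t)-u(t')|\}.$$
The last assertion follows because $2D/a\le p/2$ and $|B|\le1$. □

LEMMA 3. *Condition on the first subsample, and let $B=\{t:|\phi(t)-x|\le w\}$. On $E_1$, the measure $2w\nu\hat F_{x,w}$ is a Poisson process with mean measure $\nu\int_BF_{u(t)}\,dt$.*

*Suppose also that $|u(t)-s|\le\eta<w$ whenever $|t-(x-s)|\le2w$. Then, on $E_1$,*
$$\mathbb E\hat F_{x,w}=\varrho\int F_{s+v}\,\mu(dv),$$
*where $|\varrho-1|\le\eta/w$ and $\mu$ is a probability measure on $[-\eta,\eta]$.*

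PROOF. The points $(T_i,\varepsilon_i)$ have mean measure $\nu\,dt\,dF(e)$ on $\{|t-e|\le1\}$. The residual is $r=e+u(t)$, so $t-e=\phi(t)-r$. Since $|\phi|\le3a$, the restriction $|t-e|\le1$ holds automatically when $r\in E_1$. This proves the first assertion.

Under the further hypothesis, and because $\phi$ is monotone, $B$ contains the interval with center $x-s$ and radius $w-\eta$. It is contained in the interval with the same center and radius $w+\eta$. Take $\varrho=|B|/(2w)$, and let $\mu$ be the law of $u(t)-s$ for $t$ uniform on $B$. □

LEMMA 4. *Let $N$ be a Poisson process in the plane with mean measure $\mu$ of total mass $M$, and let $Q$ range over rectangles with sides parallel to the axes.*

(a) *For $L\ge1$, with probability at least $1-Ce^{-L}$,*
$$\sup_Q|N(Q)-\mu(Q)|\le C(\sqrt{ML}+L).$$

(b) *If $M\le n$, then with probability at least $1-C/n$,*
$$\sup_Q|N(Q)^{1/2}-\mu(Q)^{1/2}|\le(5\log n)^{1/2}+2.$$

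PROOF. Kiefer and Wolfowitz (1958) proved that the empirical distribution function $G_j$ of $j$ iid points from any planar distribution $G$ satisfies
$$P\big(\sqrt j\,\sup|G_j-G|>r\big)\le Ce^{-cr^2},$$
with universal constants. Condition on the total count $j$ and use inclusion–exclusion. The supremum in (a) is then at most $C\sqrt{jL}+|j-M|$, except with probability $Ce^{-L}$. Bernstein's inequality for $j$ completes the proof of (a).

For (b), cut each axis at quantiles into $O(n)$ pieces, each a single point or an open interval of marginal mass at most 1. Every rectangle lies between two rectangles built from these pieces whose masses differ by at most 4. There are $O(n^4)$ such rectangles. For each of them, Chernoff's bound gives
$$P\big(|N(Q)^{1/2}-\mu(Q)^{1/2}|>r\big)\le2e^{-r^2}.$$
Take $r^2=5\log n$ and use a union bound. □
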